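# How Much Can Higher-Order Neighbors Speed Up Local Iterative Methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

For damping factor $\alpha$ and precision $\epsilon$, Zhou et al. (2024) localized several standard solvers for Personalized PageRank. They asked whether other queue strategies, subsampling, or higher-order neighbors could make these solvers faster. We give the worst-case answer, up to constant factors, in their measure of runtime. A step may change the estimate arbitrarily on any subset of a $k$-hop ball, and it pays only the volume of that subset. Let $\ell=\max\{1,k/\log_2(1/\epsilon)\}$, where $k\lesssim\min\{\alpha^{-1/2},\epsilon^{-1/2}\}$. The optimal runtime is $\Theta(1/(\alpha\ell^2\epsilon))$ for methods that keep the residual nonnegative. It is $\Theta(1/(\sqrt\alpha\,\ell\epsilon))$ for methods whose objective gap stays within a constant factor of its initial value. Thus neighborhoods of radius $O(\log(1/\epsilon))$ gain at most a constant factor, and monotonicity is a true barrier to acceleration. The lower bounds hold for every update order, even one chosen with knowledge of the graph and the solution.

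## 1 Introduction

Local solvers approximate a Personalized PageRank (PPR) vector while touching a small part of the graph. For a graph $\mathcal G$ with adjacency matrix $A$ and degree matrix $D$, the PPR vector $\pi$ of a source $s$ solves

$$\big(I-(1-\alpha)(I+AD^{-1})/2\big)\pi=\alpha\mathbf 1_s. \tag{1}$$

The task is to find $\hat\pi$ with $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$.

The APPR method of Andersen, Chung and Lang [1] takes $O(1/(\alpha\epsilon))$ operations. Fountoulakis and Yang [2] asked for $\tilde O(1/(\sqrt\alpha\epsilon))$. Zhou et al. [3] approached this question through the *locally evolving set process*, obtaining the local solvers LocSOR, LocGD, LocCH and LocHB. The accelerated bound has since been reached by other algorithms [4, 5], and Li et al. [6] obtain $\epsilon^{-1-o(1)}$ using idealized linear solves on large subgraphs. Hence the general lower bound $\Omega(1/\epsilon)$ is almost tight.

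These results do not tell us how fast *local relaxation* can be. Zhou et al. suspect that monotonicity obstructs faster solvers. They also leave open whether higher-order neighbors help [3, Sec. 5], and whether priority queues or subsampling do [3, Sec. 7]. A negative answer requires a lower bound that holds for all schedules at once.

**Our contributions.** We extend the process to updates of radius $k$ and determine its optimal runtime. With $L=\log_2(1/\epsilon)$, Theorem 3.3 gives the following.

| Class of methods | $k\le L$ | $k\ge L$ |
|---|---|---|
| Nonnegative residuals | $\Theta\big(\frac1{\alpha\epsilon}\big)$ | $\Theta\big(\frac{L^2}{k^2\alpha\epsilon}\big)$ |
| Bounded objective gap | $\Theta\big(\frac1{\sqrt\alpha\epsilon}\big)$ | $\Theta\big(\frac{L}{k\sqrt\alpha\epsilon}\big)$ |

- One graph of volume $\Theta(1/\epsilon)$ gives both lower bounds. In particular, no queue strategy improves APPR or LocGD in the worst case, and no order or relaxation parameters take LocSOR below $\Omega(1/(\sqrt\alpha\epsilon))$.
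- A block version of APPR attains the first row on every graph, in whatever order its active blocks are processed.
- A block momentum rule attains the second row on every graph for a suitable choice of blocks. Neither upper bound loses a logarithm.

The upper bounds count updated volume and do not charge for choosing blocks. Their role is to show that the lower bounds are exact.

**Paper structure.** Sec. 2 fixes notation. Sec. 3 gives the model and the lower bounds, and Sec. 4 gives the matching methods. Secs. 5 and 6 discuss open problems and limitations. Proofs and further related work are in the Appendix.

## 2 Notations and Preliminaries

**Notations.** The graph $\mathcal G(\mathcal V,\mathcal E)$ is simple, undirected and connected, with at least two nodes. Node $u$ has degree $d_u$, and $\operatorname{vol}(S)=\sum_{u\in S}d_u$. For an integer $k\ge0$, put

$$L=\log_2(1/\epsilon),\qquad \ell=\max\{1,k/L\}.$$

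We assume throughout that

$$(k+1)^2\max\{\alpha,\epsilon\}\le c_0, \tag{2}$$

where $c_0>0$ is a sufficiently small absolute constant. All hidden constants are absolute.

### 2.1 Revisiting the locally evolving set process

Let $\beta=\frac{1-\alpha}{1+\alpha}$ and $a=1-\beta\in[\alpha,2\alpha]$. The solvers of [3] minimize $f(x)=\frac12x^\top Qx-b^\top x$, where $Q=I-\beta D^{-1/2}AD^{-1/2}$ and $b=aD^{-1/2}\mathbf 1_s$. They start at $x=0$ and change $x$ only on an active set $\mathcal S_t$ in iteration $t$. Their runtime is defined as $\sum_t\operatorname{vol}(\mathcal S_t)$.

### 2.2 Problem reformulation

Put $y=D^{-1/2}x$ and $H=D-\beta A$. Equ. (1) becomes $Hy^*=a\mathbf 1_s$ with $y^*=D^{-1}\pi$. The error is $e=y^*-y$, the residual is $r=He$, and the goal is $\|e\|_\infty\le\epsilon$. Unmarked inner products and norms refer to

$$\langle w,\xi\rangle=w^\top H\xi=a\sum_ud_uw_u\xi_u+\beta\sum_{uv\in\mathcal E}(w_u-w_v)(\xi_u-\xi_v). \tag{3}$$

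Thus $f(x)-\min f=\frac12\|e\|^2$. With $\|w\|_D^2=\sum_ud_uw_u^2$, we have $a\|w\|_D^2\le\|w\|^2\le2\|w\|_D^2$. We use three elementary facts.

**(F1)** We have $y^*\ge0$ and $\sum_ud_uy^*_u=1$, so $\operatorname{vol}\{y^*>\tau\}\le1/\tau$. Away from $s$, each entry of $y^*$ is $\beta$ times the average of its neighbors, so the maximum is at $s$. Also $\|y^*\|^2=ay_s^*\le a$.

**(F2)** If $\phi$ is nondecreasing and 1-Lipschitz with $\phi(0)=0$, then $\|\phi(w)\|^2\le\langle w,\phi(w)\rangle$. This holds term by term in (3).

**(F3)** Let $P_B$ be the orthogonal projection onto vectors supported in $B$. Then $P_Be=H_{BB}^{-1}r_B$, extended by zero, and $H_{BB}^{-1}\ge0$ entrywise. The vector $h=e-P_Be$ is the shortest one that agrees with $e$ outside $B$. On $B$ it equals $\beta$ times its neighbor average, so $\|h\|_\infty\le\max_{u\notin B}|e_u|$, where an empty maximum is zero.

## 3 Lower Bounds via Subdivided Expanders

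### 3.1 Evolving set process of radius $k$

**Definition 3.1 (Radius-$k$ process).** A *$k$-block* is a nonempty subset of a ball of radius $k$ in $\mathcal G$. A *radius-$k$ process* is a sequence $0=y^{(0)},\dots,y^{(T)}$ with $\|e^{(T)}\|_\infty\le\epsilon$, in which each step $\Delta^{(t)}=y^{(t+1)}-y^{(t)}$ is supported on a $k$-block $B_t$. Its runtime is $\mathcal T=\sum_t\operatorname{vol}(B_t)$. The process is

- *monotone* if $r^{(t)}\ge0$ for all $t$;
- *$\delta$-damped* if $\|e^{(t)}\|^2-\|e^{(t+1)}\|^2\ge\delta\|\Delta^{(t)}\|^2$ for all $t$;
- *$K$-stable* if $\|e^{(t)}\|^2\le K\|e^{(0)}\|^2$ for all $t$.

Blocks and steps may be chosen in any way. Some condition on the iterates is therefore necessary, since otherwise a process could write down $(y^*-\epsilon)_+$ entry by entry at cost $1/\epsilon$.

An update on $\mathcal S_t$ can be carried out one node at a time at the same cost. So the solvers of [3], which pass residual to first-order neighbors, are radius-0 processes. We always impose the three conditions on this serialized sequence.

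**Lemma 3.2 (Classes of standard solvers).**

1. APPR, LocGD, and LocSOR with $\omega\le1$ are monotone, for any active sets.
2. Every monotone process can be replaced by a 1-damped process with the same blocks.
3. Block SOR, $\Delta=\omega P_Be$, is $(2/\omega-1)$-damped for $\omega\in(0,2)$. It is 1-stable even when $\omega\in[0,2]$ changes from step to step.
4. A method with simultaneous updates is $3K$-stable after serialization if its iterates satisfy
$$\|e^{(t)}\|^2+\|y^{(t)}-y^{(t-1)}\|_D^2\le K\|y^*\|^2. \tag{4}$$

The left side of (4) is the usual potential-plus-kinetic energy of a momentum method. Our main result is the following.

**Theorem 3.3 (Optimal runtime at radius $k$).** Assume (2). For a class of radius-$k$ processes, let $\mathcal T^*$ be the supremum over $(\mathcal G,s)$ of the smallest runtime in the class. Then

$$\mathcal T^*=\Theta\Big(\frac1{\alpha\ell^2\epsilon}\Big)\quad\text{for monotone processes and for 1-damped processes,}$$

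$$\mathcal T^*=\Theta\Big(\frac1\epsilon+\frac1{\sqrt{K\alpha}\,\ell\epsilon}\Big)\quad\text{for $K$-stable processes, uniformly in }K\ge1.$$

It follows from Theorems 3.5, 4.3 and 4.5. In the range (2), a monotone method reaches the accelerated runtime $O(1/(\sqrt\alpha\epsilon))$ exactly when $\ell=\Omega(\alpha^{-1/4})$. When $\epsilon\le\alpha$, the largest radius allowed by (2) already gives $O(L^2/\epsilon)$.

### 3.2 The hard instance

Let $\kappa=k+1$ and $p=\lceil8\ell\rceil$. Let $N$ be the largest even integer not exceeding $1/(120\ell\epsilon)$. Build $\mathcal G_k$ as follows.

> Take a cubic expander on $N$ *branch nodes* and replace each edge by a path of length $p$. The resulting nodes form the *core* $C$. Add a source $s$, and join it to $N'=\lceil N\ell/\kappa\rceil$ distinct branch nodes by internally disjoint paths of length $\kappa$, called *spokes*.

The spokes are too long for a block to use $s$ as a shortcut. They are also numerous enough that $y^*$ has no tall peak at $s$, so the initial energy is small. We measure progress by $\Lambda(w)=\sum_{u\in C}w_u$ and write $n_c=|C|$.

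**Lemma 3.4 (Properties of $\mathcal G_k$).** We have $\frac1{30\epsilon}\le n_c\le\operatorname{vol}(\mathcal V)\le\frac1{4\epsilon}$. Moreover:

1. Every $k$-block contains at most $n_c/4$ core nodes.
2. If $S=\operatorname{supp}(w)\cap C$ has $|S|\le n_c/2$, then $|\Lambda(w)|=O(\ell\sqrt{|S|}\,\|w\|)$.
3. We have $y_s^*\le60\epsilon$ and $\|y^*\|^2\le120\alpha\epsilon$. Every $y$ with $\|y-y^*\|_\infty\le\epsilon$ has $\Lambda(y)\ge1/30$.

Raising a minority of the core far above the rest costs more energy than is available. A stable process must therefore raise the core in many thin layers, and it pays $\Omega(1/\epsilon)$ for each.

**Theorem 3.5 (Runtime lower bounds).** On $\mathcal G_k$, every $\delta$-damped radius-$k$ process has $\mathcal T=\Omega(\delta/(\alpha\ell^2\epsilon))$, and every monotone one has $\mathcal T=\Omega(1/(\alpha\ell^2\epsilon))$. Every $K$-stable one has $\mathcal T=\Omega(1/\epsilon+1/(\sqrt{K\alpha}\,\ell\epsilon))$.

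The bounds hold for each successful run, so randomization does not help. Taking $k=0$ and applying Lemma 3.2 gives the following.

**Corollary 3.6 (Queue strategies and subsampling).** On $\mathcal G_0$, for every choice of active sets and update order:

- APPR and LocGD need $\Omega(1/(\alpha\epsilon))$ operations.
- LocSOR needs $\Omega((2-\omega)/(\alpha\epsilon))$ operations for fixed $\omega\in(0,2)$. It needs $\Omega(1/(\sqrt\alpha\epsilon))$ for any sequence of parameters in $[0,2]$.
- Any run of LocCH or LocHB that satisfies (4) needs $\Omega(1/(\sqrt{K\alpha}\,\epsilon))$ operations.

## 4 Matching Local Iterative Methods

### 4.1 Splitting a vector into blocks

Both methods rest on one decomposition. Define

$$\Gamma(w)=\|w\|^2+\frac{\|w\|_D^2}{\ell^2}\le\frac{2\|w\|^2}{\alpha\ell^2}, \tag{5}$$

where the inequality uses $\alpha\ell^2\le1$.

**Lemma 4.1 (Block decomposition).** Let $w\ne0$ be supported on $U$, where $\operatorname{vol}(U)\le\epsilon^{-2}$. There are $k$-blocks $B_1,\dots,B_J\subseteq U$ with $\sum_j\operatorname{vol}(B_j)\le4\operatorname{vol}(U)$, and vectors $w=w_0,w_1,\dots,w_J=0$ with $w_{j-1}-w_j$ supported on $B_j$, such that each of

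$$\sum_j\|w_{j-1}-w_j\|^2,\qquad\sum_j\|P_{B_j}w_{j-1}\|^2,\qquad\max_j\|w_j\|^2$$

is at most $2^{11}\Gamma(w)$.

### 4.2 Local block push

Call a $k$-block $B$ *active at level $M$* if

$$r_B^\top H_{BB}^{-1}r_B\ge2^{-19}(\alpha\ell M)^2\operatorname{vol}(B).$$

The left side equals $\|P_Be\|^2$. The test uses only the residual on $B$ and the edges at $B$.

> **LocBP.** For $M=2^i\epsilon$ with $i=\lceil L\rceil,\dots,1,0$: while some $k$-block $B$ is active at level $M$, choose any such block and set $y\leftarrow y+H_{BB}^{-1}r_B$.

The key point is that a large error can always be detected by such a test.

**Lemma 4.2 (Existence of an active block).** If $0\le e\le y^*$ and $\|e\|_\infty>M\ge\epsilon$, then some $k$-block is active at level $M$.

**Theorem 4.3 (Runtime bound of LocBP).** On every graph, every run of LocBP is a monotone, 1-damped radius-$k$ process with $\mathcal T=O(1/(\alpha\ell^2\epsilon))$.

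### 4.3 Local block momentum

Block SOR overshoots by a multiple of the current push. We overshoot by a multiple of the same block's *previous* push, and we alternate the direction of the sweeps.

> **LocBM**$(B_1,\dots,B_J)$. Set $m_1=\dots=m_J=0$. In sweep $t=0,1,\dots$, put $\theta_t=t/(t+2)$. Visit $j=1,\dots,J$ if $t$ is even, and $j=J,\dots,1$ if $t$ is odd. At block $j$, set
> $$g\leftarrow H_{B_jB_j}^{-1}r_{B_j},\qquad y\leftarrow y+g+\theta_tm_j,\qquad m_j\leftarrow g.$$

**Lemma 4.4 (Error reduction of LocBM).** Let $\operatorname{vol}(U)\le\epsilon^{-2}$, and take the blocks of Lemma 4.1 for $w=P_Ue$. Then $\lceil128/(\sqrt\alpha\ell)\rceil$ sweeps of LocBM reduce $\|P_Ue\|$ by a factor of at least two, at cost $O(\operatorname{vol}(U)/(\sqrt\alpha\ell))$. During these sweeps $e-P_Ue$ is unchanged, and $\|e\|$ never exceeds its starting value.

Repeating this on one fixed set until the entrywise error is small would lose a factor of $L$ in the analysis. We instead apply it first to growing sets and then to shrinking ones.

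**Theorem 4.5 (Runtime bound of LocBM).** On every graph there are block lists for which restarted LocBM is a 1-stable radius-$k$ process with $\mathcal T=O(1/(\sqrt\alpha\,\ell\epsilon))$. More generally, for every $K\ge1$ there is a $K$-stable radius-$k$ process with $\mathcal T=O(1/\epsilon+1/(\sqrt{K\alpha}\,\ell\epsilon))$.

## 5 Generalization and Open Problems

The proof of Theorem 3.5 uses the radius of a block only through Lemma 3.4(1). On $\mathcal G_0$, the bounds with $\ell=1$ therefore hold for blocks of *any shape* with at most $1/(120\epsilon)$ nodes. An $O(1)$-stable method with runtime $o(1/(\sqrt\alpha\epsilon))$ must, at some point, change $\Omega(1/\epsilon)$ coordinates in one indivisible step. The large linear solves used in [6] are steps of this kind.

Two questions remain.

1. For $\ell\gg1$, can the blocks of LocBM be chosen by a simple rule based on residuals, without increasing the runtime?
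2. For $\ell\gg1$, can block SOR attain the stable bound without stored momentum?

## 6 Limitations and Conclusion

Our results have three limitations. 1) The model charges $\operatorname{vol}(B)$ for a block solve, charges nothing for finding blocks, and does not require consecutive blocks to be adjacent. The schedules in Theorem 4.5 also depend on $y^*$. These freedoms strengthen the lower bounds, but the upper bounds are not claims about total machine time. 2) For LocCH and LocHB we prove a trade-off between runtime and peak energy. We do not prove that they satisfy (4) with constant $K$. 3) The bounds are worst-case and leave room for gains on particular graphs.

Within the model, the worst-case value of higher-order neighbors is now determined. There is no asymptotic gain up to radius $\log(1/\epsilon)$. Beyond it, the gain is quadratic in $k/\log(1/\epsilon)$ for monotone methods and linear for accelerated ones.

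## Appendix A: Proofs of the Lower Bounds

### A.1 Proof of Lemma 3.2

(1) Each step adds to one entry $y_u$ a number in $[0,r_u/d_u]$, which preserves $r\ge0$. For LocGD the number is computed at the start of the iteration, and updates at other nodes can only increase $r_u$ in the meantime.

(2) Let $\tilde y^{(t)}=\max_{t'\le t}y^{(t')}$, entrywise. Its steps $\tilde\Delta^{(t)}$ are nonnegative and supported on $B_t$. If the maximum at $u$ is attained at time $t'$, then $(H\tilde y^{(t)})_u\le(Hy^{(t')})_u$, because the off-diagonal entries of $H$ are nonpositive. Hence $\tilde r^{(t)}\ge0$, and so $0\le\tilde e^{(T)}\le e^{(T)}$. Finally,

$$\|\tilde e^{(t)}\|^2-\|\tilde e^{(t+1)}\|^2=\|\tilde\Delta^{(t)}\|^2+2(\tilde\Delta^{(t)})^\top\tilde r^{(t+1)}\ge\|\tilde\Delta^{(t)}\|^2.$$

(3) The step decreases $\|e\|^2$ by $\omega(2-\omega)\|P_Be\|^2$.

(4) An intermediate error equals $e^{(t)}$ plus the restriction of $y^{(t)}-y^{(t-1)}$ to some nodes. Its norm is at most $\|e^{(t)}\|+\sqrt2\|y^{(t)}-y^{(t-1)}\|_D\le\sqrt{3K}\|y^*\|$. ∎

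### A.2 Proof of Lemma 3.4

We use the following form of the existence of expanders ([7] together with Cheeger's inequality). There is an absolute $\lambda>0$ such that, for every even $N\ge4$, some simple cubic graph on $N$ nodes satisfies $\lambda\sum_u(w_u-\bar w)^2\le\sum_{uv}(w_u-w_v)^2$ for all $w$. Here $\bar w$ is the mean of $w$, and the right sum runs over edges. The constants hidden in this proof do not depend on $c_0$.

**Sizes.** We have $8\ell\le p\le9\ell$ and $\ell\le\kappa\le\sqrt{c_0/\epsilon}$. For small $c_0$ this gives

$$N\ge\frac1{240\ell\epsilon}\ge48\epsilon^{-1/4},\qquad N\ell\ge2\kappa,\qquad N'\le N.$$

Since $n_c=N+\frac32N(p-1)$, we have $\frac1{30\epsilon}\le Np\le n_c\le\frac32Np$. Also,

$$\operatorname{vol}(\mathcal V)=3Np+2N'\kappa\le27N\ell+2N\ell+2\kappa\le30N\ell\le\frac1{4\epsilon}.$$

**Part 1.** Two core nodes in a $k$-block are at distance at most $2k$. A shortest path between them stays in the core, since leaving it requires two spokes of total length $2k+2$. So all core nodes of the block lie within core distance $jp$ of one branch node, where $j=\lceil2k/p\rceil+1\le L/4+2$. The number of such nodes is at most

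$$1+3p(2^j-1)\le12p\,\epsilon^{-1/4}\le Np/4\le n_c/4.$$

**Part 2.** Let $Z$ be the set of branch nodes and $\bar w$ the mean of $w$ over $Z$. Put $\mathcal D=\sum_{uv\in\mathcal E}(w_u-w_v)^2$. Since $\beta\ge1/2$, we have $\mathcal D\le2\|w\|^2$. Cauchy–Schwarz along each subdivided edge, followed by expansion, gives

$$\sum_{z\in Z}(w_z-\bar w)^2\le p\mathcal D/\lambda. \tag{6}$$

Suppose $u$ lies on a subdivided edge that has endpoint $z$ and contributes $\mathcal D'$ to $\mathcal D$. Then $(w_u-\bar w)^2\le2(w_z-\bar w)^2+2p\mathcal D'$. Summing gives

$$\sum_{u\in C}(w_u-\bar w)^2\le6p\sum_{z\in Z}(w_z-\bar w)^2+2p^2\mathcal D=O(\ell^2\|w\|^2). \tag{7}$$

If $w$ vanishes on at least half of $C$, the left side is at least $n_c\bar w^2/2$. Hence $\sum_{u\in C}w_u^2=O(\ell^2\|w\|^2)$, and Cauchy–Schwarz over $S$ proves Part 2.

**Part 3.** Let $w$ be arbitrary. If a spoke ends at $z$ and contributes $\mathcal D'$ to $\mathcal D$, then $(w_s-\bar w)^2\le2\kappa\mathcal D'+2(w_z-\bar w)^2$. Summing over the spokes and using (6) gives $N'(w_s-\bar w)^2=O(\kappa\|w\|^2)$. Since $n_c/N'=O(\kappa)$, combining this with (7) yields

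$$\sum_{u\in C}(w_u-w_s)^2=O(\kappa^2\|w\|^2).$$

Take $w=y^*$ and let $m=\Lambda(y^*)/n_c$. By (F1), $y_s^*\ge1/\operatorname{vol}(\mathcal V)\ge4\epsilon$. Therefore

$$(m-y_s^*)^2=O(\kappa^2ay_s^*/n_c)=O(c_0\epsilon y_s^*)\le(y_s^*/2)^2$$

for small $c_0$. Thus $m\ge y_s^*/2\ge2\epsilon$. Since $n_cm\le1$, we get $y_s^*\le2/n_c\le60\epsilon$, and so $\|y^*\|^2=ay_s^*\le120\alpha\epsilon$. Finally, $\Lambda(y)\ge n_c(m-\epsilon)\ge n_c\epsilon\ge1/30$. ∎

### A.3 Proof of Theorem 3.5

**Damped and monotone processes.** By Lemma 3.4(1), Part 2 of that lemma applies to every step. Using Part 3 and Cauchy–Schwarz,

$$\frac1{30}\le\sum_t\Lambda(\Delta^{(t)})\le O(\ell)\Big(\sum_t|B_t|\Big)^{1/2}\Big(\sum_t\|\Delta^{(t)}\|^2\Big)^{1/2}\le O(\ell)\sqrt{\mathcal T\cdot\frac{120\alpha\epsilon}\delta}.$$

The last inequality holds because the damping condition telescopes. This proves the first bound, and Lemma 3.2(2) gives the second.

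**Stable processes.** Divide time into consecutive windows. Close a window as soon as the union of its blocks contains at least $n_c/4$ core nodes. The last window may remain unclosed. Let $W\ge1$ be the number of windows.

By Lemma 3.4(1), each window touches at most $n_c/2$ core nodes. Its net change $w$ is a difference of two errors, so $\|w\|\le2\sqrt K\|y^*\|$. By Parts 2 and 3,

$$|\Lambda(w)|=O\big(\ell\sqrt{n_c}\sqrt{K\alpha\epsilon}\big)=O\big(\ell\sqrt{K\alpha}\big).$$

The total progress is at least $1/30$, so $W=\Omega(1/(\ell\sqrt{K\alpha}))$.

Each closed window costs at least $n_c/4$, so $\mathcal T\ge(W-1)/(120\epsilon)$. Also, the output has entries at most $61\epsilon$ and satisfies $\Lambda(y^{(T)})\ge1/30$. It therefore has at least $1/(1830\epsilon)$ nonzero entries, and $\mathcal T\ge1/(1830\epsilon)$. Together these give $\mathcal T=\Omega(W/\epsilon)$. ∎

## Appendix B: Proofs of the Upper Bounds

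### B.1 Proof of Lemma 4.1

Define the energy at a node by $E_u(\xi)=ad_u\xi_u^2+\beta\sum_{v\sim u}(\xi_u-\xi_v)^2$. In $\|P_B\xi\|^2=\langle P_B\xi,\xi\rangle$, only the nodes of $B$ and their incident edges contribute to (3). Cauchy–Schwarz gives

$$\|P_B\xi\|^2\le\sum_{u\in B}E_u(\xi). \tag{8}$$

For $u\in U$, define weights

$$\mu(u)=2E_u(w)+\frac{128d_uw_u^2}{\ell^2},\qquad\nu(u)=\frac{d_u}{\operatorname{vol}(U)}+\frac{\mu(u)}{\mu(U)}.$$

Then $0<\mu(U)\le128\Gamma(w)$, $\nu(U)=2$, and $\nu(u)\ge\epsilon^2$.

**Cutoff functions.** We construct $k$-blocks $B_j\subseteq U$ and functions $\chi_0,\dots,\chi_J:\mathcal V\to[0,1]$ such that:

- $\chi_0=0$, and $\chi_J=1$ on $U$;
- $\chi_j=\chi_{j-1}$ on $U\setminus B_j$;
- each $\chi_j$ changes by at most $8/\ell$ along an edge;
- $\sum_j\nu(B_j)\le4$.

Let $q=\lfloor k/(2L+2)\rfloor$. If $q=0$, then $\ell\le4$. In this case take the $B_j$ to be the singletons of $U$, and let $\chi_j$ be the indicator of $B_1\cup\dots\cup B_j$.

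Otherwise $q\ge k/(8L)=\ell/8$. While $R=\{v\in U:\chi_{j-1}(v)<1\}$ is nonempty, choose $u\in R$ and put $R_i=\{v\in R:\operatorname{dist}(u,v)\le iq\}$. Let $i\ge0$ be the first index with $\nu(R_{i+1})\le2\nu(R_i)$. Then $2^i\epsilon^2\le\nu(R_i)\le2$, so $(i+1)q\le(2L+2)q\le k$. Set

$$B_j=R_{i+1},\qquad\chi_j=\max\big\{\chi_{j-1},\ \min\{1,\ i+1-\operatorname{dist}(u,\cdot)/q\}\big\}.$$

This function changes by at most $1/q$ along an edge. The nodes of $R_i$ leave $R$ for good, so $\sum_j\nu(B_j)\le2\nu(U)=4$.

**Energy bounds.** The bound on $\sum_j\nu(B_j)$ gives $\sum_j\operatorname{vol}(B_j)\le4\operatorname{vol}(U)$ and $\sum_j\mu(B_j)\le512\Gamma(w)$. Put $w_j=(1-\chi_j)w$, entrywise. For $g=1-\chi_j$,

$$g_uw_u-g_vw_v=g_v(w_u-w_v)+w_u(g_u-g_v).$$

Hence $E_u(w_j)\le\mu(u)$ for all $j$ and all $u\in U$. By (8), both $\|P_{B_j}w_{j-1}\|^2$ and $\|P_{B_j}w_j\|^2$ are at most $\mu(B_j)$, and $\|w_j\|^2=\|P_Uw_j\|^2\le\mu(U)$. Since $w_{j-1}-w_j=P_{B_j}(w_{j-1}-w_j)$, its squared norm is at most $4\mu(B_j)$. Summing over $j$ finishes the proof. ∎

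### B.2 LocBP and Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** Suppose first that $\ell=1$. At a maximizer $u$ of $e$ we have $r_u\ge ad_ue_u$. Hence $r_u^2/d_u\ge(\alpha M)^2d_u$, and $\{u\}$ is active.

Now let $\ell=k/L>1$. By (2), $\alpha\ell^2L\le1$. Put $I=\lceil L\rceil+1\le3L$ and $\eta=M/(2I)$. For $0\le i\le I$, let $\tau_i=M/2+i\eta$ and $U_i=\{e>\tau_i\}$. The set $U_I$ is nonempty, and $\operatorname{vol}(U_0)\le2/\epsilon\le2^I$ by (F1). So some $i<I$ has $\operatorname{vol}(U_{i+1})\ge\operatorname{vol}(U_i)/2$.

Let $V=\operatorname{vol}(U_i)$, $w=\min\{(e-\tau_i)_+,\eta\}$, and $X=\langle e,w\rangle$. By (F2), $X\ge\|w\|^2$. All terms of $X$ in (3) are nonnegative, and $w=\eta$ on $U_{i+1}$, so $X\ge\alpha M\eta V/4$. Also, $\Gamma(w)\le X+\eta^2V/\ell^2$.

Apply Lemma 4.1 to $w$ and $U_i$, and let $\rho=\max_j\|P_{B_j}e\|^2/\operatorname{vol}(B_j)$. Then

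$$X=\sum_j\langle P_{B_j}e,\,w_{j-1}-w_j\rangle\le\sqrt{4\rho V\cdot2^{11}\Gamma(w)}.$$

Consequently,

$$\frac1{2^{13}\rho}\le\frac VX+\frac{\eta^2V^2}{\ell^2X^2}\le\frac{24L}{\alpha M^2}+\frac{16}{(\alpha\ell M)^2}\le\frac{40}{(\alpha\ell M)^2}.$$

Thus $\rho\ge2^{-19}(\alpha\ell M)^2$, and some $B_j$ is active. ∎

**Proof of Theorem 4.3.** If $r\ge0$, a push is nonnegative by (F3). It sets $r_B$ to zero and decreases no other entry of $r$. So LocBP is monotone and keeps $0\le e\le y^*$. It is 1-damped by Lemma 3.2(3). Moreover,

$$\|e\|^2=r^\top e\le\|e\|_\infty\sum_ur_u=a\|e\|_\infty\sum_ud_ue_u\le2\alpha\|e\|_\infty.$$

Suppose level $M$ starts with $\|e\|_\infty\le2M$, as the first level does. Then it starts with $\|e\|^2\le4\alpha M$. Each push decreases $\|e\|^2$ by at least $2^{-19}(\alpha\ell M)^2\operatorname{vol}(B)$. Hence the level ends, at a cost of at most $2^{21}/(\alpha\ell^2M)$. By Lemma 4.2 it ends with $\|e\|_\infty\le M$, which continues the induction. Summing over $M=2^i\epsilon$ proves the theorem. ∎

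### B.3 LocBM and Proof of Lemma 4.4

If $w=0$, we do nothing. Otherwise, all updates are supported on $U$, so $e-P_Ue$ is fixed. We follow $\xi=P_Ue$, which starts at $w$. Write $P_j=P_{B_j}$ and note that $P_je=P_j\xi$.

**Stability.** Consider states $z=(\xi,m_1,\dots,m_J)$, with $\xi$ supported on $U$ and $m_j$ supported on $B_j$. Give them the squared norm $\|\xi\|^2+\sum_j\|m_j\|^2$. Let $O_j$ act by

$$(\xi,m_j)\mapsto\big((I-P_j)\xi-m_j,\ P_j\xi\big),$$

leaving the other components fixed. This is an isometry, because $m_j$ is orthogonal to $(I-P_j)\xi$. A step of LocBM multiplies $m_j$ by $\theta_t\in[0,1)$ and then applies $O_j$. Hence $\|\xi\|\le\|w\|$ after every step, and $\|e\|$ never exceeds its starting value.

**A second-order recurrence.** Let $F$ negate all the $m_j$, and let $\Pi$ set them to zero. Direct substitution gives $O_jFO_j=F$. Let $W_t$ be the product of the $O_j$ in the order of sweep $t$. Consecutive sweeps have opposite orders, so $W_tFW_{t-1}=F$.

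Each $m_j$ is used once per sweep, so its scaling can be moved to the start of the sweep. The state $z_t$ after $t$ sweeps therefore satisfies

$$z_{t+1}=W_tS_tz_t,\qquad S_t=\Pi+\theta_t(I-\Pi)=(1+\theta_t)\Pi-\theta_tF.$$

For $t\ge1$ this gives $z_{t+1}=(1+\theta_t)W_t\Pi z_t-\theta_tFS_{t-1}z_{t-1}$. Let $G=(I-P_J)\cdots(I-P_1)$. Taking first components,

$$\xi_1=Gw,\qquad\xi_{t+1}=(1+\theta_t)G_t\xi_t-\theta_t\xi_{t-1},$$

where $G_t=G$ for even $t$, and $G_t$ is the adjoint $G^*$ for odd $t$.

Write $G=O\Sigma$ in polar form, with $O$ orthogonal and $0\preceq\Sigma\preceq I$. Define polynomials by $\psi_0=1$, $\psi_1(\sigma)=\sigma$, and $\psi_{t+1}=(1+\theta_t)\sigma\psi_t-\theta_t\psi_{t-1}$. By induction, $\xi_t=\psi_t(\Sigma)w$ for even $t$, and $\xi_t=O\psi_t(\Sigma)w$ for odd $t$.

Since $\theta_t=t/(t+2)$, the polynomials $(t+1)\psi_t$ are the Chebyshev polynomials of the second kind. Thus $\psi_t(\cos\varphi)=\frac{\sin((t+1)\varphi)}{(t+1)\sin\varphi}$, and

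$$\sqrt{1-\sigma^2}\,|\psi_t(\sigma)|\le\frac1{t+1}\qquad(0\le\sigma\le1). \tag{9}$$

**Using the decomposition.** For any $\zeta$ supported on $U$, put $\zeta_0=\zeta$ and $\zeta_j=(I-P_j)\zeta_{j-1}$. Since $\zeta_j$ is orthogonal to $w_{j-1}-w_j$,

$$\langle w_{j-1},\zeta_{j-1}\rangle-\langle w_j,\zeta_j\rangle=\langle P_jw_{j-1},P_j\zeta_{j-1}\rangle.$$

Also $\sum_j\|P_j\zeta_{j-1}\|^2=\|\zeta\|^2-\|G\zeta\|^2$. Summing over $j$ and applying Lemma 4.1 gives

$$\langle w,\zeta\rangle\le\sqrt{2^{11}\Gamma(w)}\;\|(I-\Sigma^2)^{1/2}\zeta\|. \tag{10}$$

Take $\zeta=\psi_t(\Sigma)^2w$. The left side equals $\|\xi_t\|^2$. By (9), the last norm is at most $\|\xi_t\|/(t+1)$. Using (5),

$$\|\xi_t\|\le\frac{\sqrt{2^{11}\Gamma(w)}}{t+1}\le\frac{64\|w\|}{\sqrt\alpha\,\ell\,(t+1)}.$$

This is at most $\|w\|/2$ after the stated number of sweeps. Each sweep costs at most $4\operatorname{vol}(U)$. ∎

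### B.4 Proof of Theorem 4.5

Call one application of Lemma 4.4 a *halving on $U$*. Any sequence of halvings is 1-stable. All sets used below have volume at most $8/\epsilon\le\epsilon^{-2}$.

**Growing sets.** For $\tau=2^i\epsilon$ with $i=\lceil L\rceil,\dots,0$, perform one halving on $U=\{y^*>\tau\}$. We claim that $\|e\|^2\le2a\tau$ afterwards.

Before the halving, $\|e\|^2\le4a\tau$, by induction or, at the first level, by (F1). The sets grow, so $y$ is supported on $U$. Hence $e$ agrees with $\bar y=\min\{y^*,\tau\}$ outside $U$. By (F3) and (F2),

$$\|e-P_Ue\|^2\le\|\bar y\|^2\le\langle y^*,\bar y\rangle=a\bar y_s\le a\tau.$$

After the halving, $\|e\|^2\le a\tau+\frac14\cdot4a\tau$, as claimed. Since $\operatorname{vol}(U)\le1/\tau$, this phase costs $O(1/(\sqrt\alpha\,\ell\epsilon))$. From now on, $\|e\|^2\le2a\epsilon$.

**Shrinking sets.** For $j=1,2,\dots$, let $\tau_j=(1-2^{-j})\epsilon$, and let $U_j=\{|e|>\tau_j\}$ for the current error. If $U_j$ is empty, stop. Otherwise perform $2j$ halvings on $U_j$. We claim that

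$$\operatorname{vol}(U_j)\le32\cdot4^{-j}/\epsilon. \tag{11}$$

For $j=1$ this follows from $\|e\|_D^2\le2\epsilon$. During stage $j$, the vector $h=e-P_{U_j}e$ is fixed, and $\|h\|_\infty\le\tau_j$ by (F3). After the stage, $e=h+\xi$ with $\|\xi\|_D^2\le2\epsilon\cdot16^{-j}$. Every node of $U_{j+1}$ has $|\xi_u|>2^{-j-1}\epsilon$. Hence $\operatorname{vol}(U_{j+1})\le8\cdot4^{-j}/\epsilon$, which proves (11).

By (11) some $U_j$ is empty, and then $\|e\|_\infty\le\epsilon$. Since $\sum_jj4^{-j}<\infty$, this phase also costs $O(1/(\sqrt\alpha\,\ell\epsilon))$. This proves the first statement, and the second for $K\le4$.

**The case $K>4$.** Let $w=(y^*-\epsilon)_+$. This is a valid output, and its support has volume at most $1/\epsilon$. We may assume $w\ne0$. By (F2), $\|w\|\le\|y^*\|$, and $\|y^*-cw\|\le\|y^*\|$ for all $c\in[0,1]$.

Apply Lemma 4.1 to $w$ and its support, and put $n_0=\lceil128/(\sqrt{K\alpha}\,\ell)\rceil$. Make $n_0$ passes over the blocks, adding $(w_{j-1}-w_j)/n_0$ at block $j$. After block $j$ of pass $i$, the iterate is $y=(iw-w_j)/n_0$. By Lemma 4.1 and (5),

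$$\|e\|\le\|y^*\|+\frac{64\|w\|}{\sqrt\alpha\,\ell\,n_0}\le\Big(1+\frac{\sqrt K}2\Big)\|y^*\|\le\sqrt K\|y^*\|.$$

The process ends at $w$ and costs at most $4n_0/\epsilon$. ∎

## Appendix C: Related Work

**Lower bounds for local algorithms.** The $\Omega(1/\epsilon)$ query and output bounds appear in [4, 6]. They cannot show any dependence on $\alpha$, because APPR already makes only $O(1/\epsilon)$ graph queries [4]. Fountoulakis and Martínez-Rubio [8] prove a lower bound for one algorithm, FISTA, on stars.

The closest results that hold for all schedules concern single-node toppling of nonnegative mass, on the line [9] and on lattices and other graphs [10]. Our argument for damped processes follows their idea of comparing progress with dissipated energy through Cauchy–Schwarz. For $k=0$, a star already gives the monotone bound. To our knowledge, the bound for all stable processes and the exact dependence on the radius are new.

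**Standard iterative methods.** Block relaxation is the one-level Schwarz method. Its analysis by partitions of unity, and its inverse-square dependence on the subdomain size for meshes with generous overlap, are classical [11]. Greedy choices of subspace were studied in [12]. Lemma 4.1 combines a partition of unity with Awerbuch's ball growing [13].

Inequality (10) is a form of one direction of the Xu–Zikatanov identity [14]. Chebyshev acceleration of symmetric sweeps is also classical [15]. LocBM realizes it through local isometries, in the spirit of Szegedy's product of two reflections [16], so that the energy is controlled after every block update. The level-set arguments in Appendices B.2 and B.4 are modeled on De Giorgi's iteration.
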